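# Unlabeled votes calibrate all but boundedly many agents in nondegenerate Gaussian-copula committees

Claude

*Autonomous unpublished manuscript*

## Abstract

Designing a committee of artificial intelligence (AI) agents requires their error rates and error correlations, separately for good and bad cases. These are usually measured on labeled cases, and standard label-free methods assume that enough agents err independently. We study the Gaussian-copula model with a fixed number of states and a full unknown correlation matrix in each state. Assume that priors, approval probabilities, and eigenvalues are bounded away from degenerate values, and that the states differ by a fixed margin on sufficiently many agents. For every such model, unlabeled votes determine the priors and all parameters outside a bounded set of agents, up to the names of the states. The stability constant does not depend on the number of agents $n$. A polynomial-time estimator recovers these parameters from $N$ unlabeled items at rate $\sqrt{\log n/N}$, which is optimal even with labels. The exceptional agents are recovered as the number of distinguishing agents grows, but their error can be of order $N^{-1/4}$ or more. Within models with a bounded number of common factors, states that differ on sufficiently many agents are identified with no margins and no exceptional agents. The required numbers of agents are finite but not explicit.

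**Keywords:** collective decision-making; correlated errors; identifiability; latent class models; Ramsey theory

## Significance

Panels of AI judges are most useful where correct answers are unavailable. Agreement alone is hard to interpret there, because judges may agree by being right or by sharing a mistake. In a nondegenerate Gaussian-copula model with enough informative judges, votes separate these two explanations for all but boundedly many judges. No two judges need be independent, and the pattern of dependence need not be known. For the judges so calibrated, labels reduce the worst-case number of items required by at most a constant factor.

---

Li and Hai [1] extended Sah–Stiglitz screening [2] to agents whose errors are correlated differently on good and bad cases. Their model has one approval probability per agent and one latent correlation matrix in each state, and it predicts the losses of language-model committees closely. They estimate it from items of known state and describe labeled decisions as necessary for doing so [1, §S7].

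Under conditional independence, three informative agents suffice to recover error rates without labels [3–6]. Guarantees for dependent agents retain some independence, either between groups or along a sparse graph [7, 8]. Language models fit neither pattern well: the average latent correlation across open-weight model families in [1] is about 0.6. Biostatisticians fit the full-matrix model without a gold standard, under the name probit latent class model [10, 11], and its identifiability remains a practical concern [12]. With no restriction at all on dependence, label-free calibration is impossible [14].

We ask whether the Gaussian copula alone can take the place of labels. An answer for generic parameters would not be enough. Independent, exchangeable, and factor-structured rosters all lie in null sets, and generic identifiability gives no uniform sample size. We prove a guarantee that holds at every parameter value satisfying stated margins and is uniform in the size of the roster.

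The proof uses the exchangeable model of [1] to analyze the heterogeneous one. By Ramsey's theorem, every large roster contains many small groups of agents that are nearly exchangeable. The common factor that gives such groups an error floor can be read from their vote frequencies. Its distribution is a finite Gaussian mixture with one component per state.

## Results

### Label-free calibration with full correlation matrices

**Setup.** An item has a hidden state $\theta\in\{1,\dots,K\}$ with prior $\pi_\theta$, where $K\ge2$. Screening is the case $K=2$, with states $G$ and $B$. In state $\theta$, the latent scores are $Z\sim\mathcal N(0,\Sigma_\theta)$ for a correlation matrix $\Sigma_\theta$, and agent $i$ votes
$$V_i=\mathbf 1\{Z_i\le c_{\theta,i}\},\qquad c_{\theta,i}=\Phi^{-1}(p_{\theta,i}).$$
A *model* is $M=(\pi_\theta,p_\theta,\Sigma_\theta)_{\theta\le K}$. Only the votes are observed. We use two conditions, with $\delta>0$.

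- $M$ is *$\delta$-regular* if $\pi_\theta\ge\delta$, $\delta\le p_{\theta,i}\le1-\delta$, and $\Sigma_\theta\succeq\delta I$ for all $\theta$ and $i$. The last inequality says that a share $\delta$ of each score's variance is private noise.
- $M$ is *$(m,\delta)$-distinct* if, after any set of at most $m$ agents is deleted, every two states still differ by at least $\delta$ in some approval probability or correlation.

In screening, the second condition holds whenever more than $m$ agents satisfy $|p_{G,i}-p_{B,i}|\ge\delta$. It can also hold through state-dependent correlations alone.

For a set $S$ of agents, let $d_S(M,M')$ be the largest difference between the priors of two models, their approval probabilities in $S$, and their correlations within $S$. Let $\mathrm{TV}_S(M,M')$ be the total variation distance between their unlabeled vote distributions on $S$.

**Result 1. Votes determine all but boundedly many agents, stably.** There are constants $m$ and $C$, depending only on $K$ and $\delta$, with the following property. Every $\delta$-regular, $(m,\delta)$-distinct model $M$ has a *reference panel* $A$ of at most $m$ agents such that every $K$-state model $M'$, after one relabeling of its states, satisfies
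$$d_T(M,M')\le C\,\mathrm{TV}_{A\cup T}(M,M')\qquad\text{whenever } T\cap A=\emptyset,\ |T|\le2 \tag{1}$$
(Appendix, Theorem S7). No regularity is required of $M'$. In particular, the vote distribution exactly identifies the priors and every parameter outside the panel.

**Result 2. Unlabeled items attain the labeled rate.** Under the same conditions, suppose that $n$ agents vote on $N$ independent unlabeled items, and that a fraction at most $\eta$ of the records is then altered arbitrarily. For fixed $K$ and $\delta$, a polynomial-time estimator sets aside at most $m$ agents. With probability at least $1-\alpha$, it recovers the priors and all parameters of the other agents, up to one relabeling, with error at most
$$\varepsilon_N=C'\left(\sqrt{\frac{\log(n/\alpha)}{N}}+\eta\right),\qquad C'=C'(K,\delta) \tag{2}$$
(Appendix, Theorem S9). The rate $\sqrt{\log n/N}$ cannot be improved in general, even with labels and independent agents (Prop. S11a).

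This gives a label-free form of the design procedure in [1]. Suppose that $K=2$ and $p_{G,i}\ge p_{B,i}+\delta$ for every agent, and let $\kappa$ be the cost-weighted odds of the bad state. One can choose an $\ell$-member committee of calibrated agents, and its voting rule, with loss within $O((1+\kappa)\ell\varepsilon_N)$ of the best such choice (Corollary S10).

### The remaining agents

**Result 3. The panel is recovered in the limit, but not always at the same rate.** For every $\varepsilon>0$ there is $m_\varepsilon=m_\varepsilon(K,\delta)$ such that, in a $\delta$-regular, $(m_\varepsilon,\delta)$-distinct model, the votes determine *all* parameters to within $\varepsilon$. An infinite $\delta$-regular roster that is $(m,\delta)$-distinct for every $m$ is therefore identified completely (Appendix, Theorem S8).

The exceptions in (1) and (2) cannot be removed. Suppose that one agent is a teacher and the others vote on noisy copies of its score. There is such a model, regular and with every agent informative, near which the teacher's error rates cannot be estimated uniformly faster than $N^{-1/4}$. This holds for any number of students (Prop. S11b).

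**Result 4. Factor models need neither margins nor exceptions.** Call a model *$f$-factor* if all approval probabilities lie in $(0,1)$ and each $\Sigma_\theta$ is a positive definite diagonal matrix plus a positive-semidefinite matrix of rank at most $f$. Loadings may depend on both agent and state. The case $f=1$ contains the exchangeable model of [1] and the latent trait model of diagnostic testing [9].

There is a number $m(K,f)$ with the following property. Suppose that an $f$-factor model has positive priors, and that its states remain pairwise different after any $m(K,f)$ agents are deleted. Then its vote distribution determines all of $(\pi_\theta,p_\theta,\Sigma_\theta)$ among $K$-state $f$-factor models, up to relabeling (Appendix, Theorem S13). The differences between states may be arbitrarily small, and the correlations arbitrarily close to one.

## Discussion

Correlated errors can keep a large committee from deciding a single case reliably [1]. Under the conditions above, they do not keep it from learning, over many cases, how reliable almost all of its members are.

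The results have four limits.

1. The constants come from Ramsey, compactness, and finiteness arguments. We give no numerical bounds, and the theorems do not certify a roster of any particular size.
2. The Gaussian copula carries the identification. Result 2 tolerates a small departure from it, but different dependence families can fit similar votes and imply different accuracies [13].
3. The eigenvalue bound in Results 1–3 excludes duplicate agents, which the same-model resamples in [1] nearly are.
4. For a finite roster with full correlation matrices, we do not know whether the panel members are always identified exactly. Results 3 and 4 settle this for infinite rosters and for factor models.

## Materials and Methods

All results are analytic. Sections S1–S3 treat infinite exchangeable rosters, and Section S4 transfers the conclusions to finite heterogeneous ones. Section S5 treats estimation and Section S6 treats factor models. Beyond standard probability, the proofs use Ramsey's theorem, Plackett's identity, and Liouville's theorem that the exponential of a quadratic has no elementary antiderivative. Section S6 also uses two results on o-minimal structures, which are stated there.

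---

# Appendix: Supporting Information

## S1. Model and definitions

The roster is finite or countable. Unless restricted, a model may have zero priors, approval probabilities in $[0,1]$, and singular correlation matrices. Write $\bar d_S(M,M')$ for the minimum of $d_S$ over relabelings of $M'$. Both distances are at most 2.

On a finite set of agents, the vote distribution is continuous in the parameters, because $V_i=\mathbf 1\{\Phi(Z_i)\le p_{\theta,i}\}$ and $\Phi(Z_i)$ is uniform. It is real-analytic where the approval probabilities lie in $(0,1)$ and the matrices are positive definite. There, the expectation of any function of the votes in one state obeys Plackett's identity [18],
$$\frac{\partial}{\partial\Sigma_{ij}}=\frac{\partial^2}{\partial c_i\,\partial c_j}\qquad(i\ne j). \tag{S1}$$
In particular, the bivariate normal distribution function $\Phi_2(u,v;\rho)$ has derivative $\varphi_2(u,v;\rho)>0$ in $\rho$, and it is strictly increasing on $[-1,1]$. Hence, within a single state with approval probabilities in $(0,1)$, the one- and two-vote probabilities determine the parameters. At positive definite matrices they also do so to first order.

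## S2. Two independence lemmas

Both lemmas are forms of classical results (Section S7).

**Lemma S1 (Gaussian measures and their derivatives).** *Let $\Gamma_\theta$ be finitely many distinct Gaussian measures on a Euclidean space, possibly degenerate. Let $D_\theta$ be differential operators with polynomial coefficients. If $\sum_\theta\int D_\theta g\,d\Gamma_\theta=0$ for all $g\in C_c^\infty$, then each term vanishes for all such $g$.*

*Proof.* A cutoff argument extends the identity to $g(x)=e^{\xi\cdot x}$. This gives $\sum_\theta P_\theta(\xi)e^{Q_\theta(\xi)}=0$, where $P_\theta$ is a polynomial and $Q_\theta$ is the cumulant generating function of $\Gamma_\theta$. On almost every line through the origin, the $Q_\theta$ are distinct polynomials vanishing at zero. Comparing growth at infinity shows that every $P_\theta$ vanishes on that line, so $P_\theta\equiv0$. Each term is then a tempered distribution with zero Fourier transform. ∎

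Call a real polynomial $g(s)=as+bs^2$ with $b\ne0$ a *letter*. For finite words $\gamma$ in these letters, define
$$I_\emptyset=1,\qquad I_{g\gamma}(s)=\int_0^s e^{g(t)}I_\gamma(t)\,dt .$$
Let $\mathcal I$ be the real span of these entire functions. If $u$ and $v$ are affine in $s$, then $\Phi(u)\in\mathcal I$. Also $\Phi_2(u,v;\rho)\in\mathcal I$ for $|\rho|<1$, since its derivative is
$$u'\varphi(u)\,\Phi\Bigl(\frac{v-\rho u}{\sqrt{1-\rho^2}}\Bigr)+v'\varphi(v)\,\Phi\Bigl(\frac{u-\rho v}{\sqrt{1-\rho^2}}\Bigr).$$
For $\rho=\pm1$ the function equals $\Phi(\min(u,v))$ or $\max(0,\Phi(u)+\Phi(v)-1)$. It then agrees with a member of $\mathcal I$ for all large $s$.

**Lemma S2 (Iterated Gaussian integrals).** *Let $Q_\theta$ be distinct real polynomials of degree at most two with $Q_\theta(0)=0$, and let $h_\theta\in\mathcal I$. If $\sum_\theta e^{Q_\theta}h_\theta=0$ on an interval, then every $h_\theta=0$.*

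*Proof.* Let $\mathbb F$ be the differential field generated over $\mathbb R$ by $s$ and all $e^{as+bs^2}$. These exponentials are linearly independent over $\mathbb R(s)$. Hence, for real $\lambda,\mu$, the substitution $e^{as+bs^2}\mapsto e^{\lambda a+\mu b}e^{as+bs^2}$ defines an automorphism of $\mathbb F$ that commutes with differentiation.

Suppose that a real combination $\sum_g b_ge^g$ over distinct letters has an antiderivative in $\mathbb F$. Applying these automorphisms and taking linear combinations shows that each $b_ge^g$ has one. Liouville's theorem [24] then gives $b_g=0$.

We claim that the $I_\gamma$ are linearly independent over $\mathbb F$. Otherwise take a nontrivial relation $\sum a_\gamma I_\gamma=0$ whose greatest word length $l$ is minimal and which, subject to that, has the fewest words of length $l$. Then $l\ge1$. Normalize one coefficient of length $l$ to be 1. Differentiation gives
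$$\sum_\gamma\Bigl(a_\gamma'+\sum_g e^g a_{g\gamma}\Bigr)I_\gamma=0 .$$
This relation has fewer words of length $l$, so all its coefficients vanish. Thus the $a_\gamma$ of length $l$ are constants. For $|\gamma|=l-1$, the function $\sum_g a_{g\gamma}e^g=-a_\gamma'$ has an antiderivative in $\mathbb F$. All coefficients of length $l$ are therefore zero, a contradiction.

Finally write $h_\theta=\sum_\gamma b_{\theta\gamma}I_\gamma$. The claim gives $\sum_\theta b_{\theta\gamma}e^{Q_\theta}=0$ for each $\gamma$, so every $b_{\theta\gamma}=0$. ∎

## S3. Large exchangeable rosters

Consider a roster partitioned as $T\cup J_1\cup J_2\cup\cdots$, where $T$ is finite and the *blocks* $J_s$ are ordered sets of a common finite size $q$. A model on this roster is *replicated* if permuting the blocks leaves its parameters unchanged. A replicated model is *proper* if

- its priors are positive and its approval probabilities lie in $(0,1)$;
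- all finite principal submatrices of each $\Sigma_\theta$ are positive definite; and
- every two states have different approval probabilities or correlations on $J_1$.

Fix a state of a replicated model, and let $W\in\mathbb R^q$ be the $L^2$ limit of the averages of the block score vectors. Computing covariances gives $Z_{J_s}=W+E_s$, where the $E_s$ are i.i.d. Gaussian and independent of $(W,Z_T)$. In a proper model, $\operatorname{Cov}E_1=\frac12\operatorname{Cov}(Z_{J_1}-Z_{J_2})$ is positive definite. Let $\sigma_a^2$ be its diagonal entries and $R$ its correlation matrix, and put
$$Y_a=(c_a-W_a)/\sigma_a,\qquad X=(Y,R).$$
We identify $R$ with its entries above the diagonal. Then $X$ lies in the open set $\Omega$ of pairs $(y,R)$ with $R$ positive definite. Its distribution in state $\theta$ is a Gaussian measure $\Gamma_\theta$ whose $R$-coordinates are constant.

Given $X$, the blocks vote independently, with a distribution that depends on the state only through $X$. Their limiting frequencies of single and joint approval are
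$$\Psi(X)=\bigl(\Phi(Y_a),\ \Phi_2(Y_a,Y_b;R_{ab})\bigr)_{a;\ a<b}. \tag{S2}$$
The map $\Psi$ is injective, even when singular $R$ are allowed. On $\Omega$ its Jacobian is triangular with positive diagonal, so it is a diffeomorphism onto an open set. Thus $X$ is almost surely a function of the votes. The measure $\Gamma_\theta$ determines the state-$\theta$ vote distribution of the blocks, and hence their parameters. In a proper model the $\Gamma_\theta$ are therefore distinct.

**Lemma S3 (Global identification).** *Let $M$ and $M'$ be replicated $K$-state models with the same vote distribution. If $M$ is proper, then $M'=M$ after relabeling.*

*Proof.* Under $M$, all limiting approval frequencies lie in $(0,1)$ almost surely. The same then holds in each state of $M'$ with positive prior. An infinite cutoff $c'_a$ or a zero variance $\sigma_a'^2$ would give frequency 0 or 1. So $X$ is defined in those states too, and is the same function of the votes. Hence
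$$\sum_\theta\pi_\theta\Gamma_\theta=\sum_{\theta:\,\pi'_\theta>0}\pi'_\theta\Gamma'_\theta .$$
Distinct Gaussian measures are linearly independent by Lemma S1, and the left side has $K$ distinct components. After relabeling, $\pi'_\theta=\pi_\theta$ and $\Gamma'_\theta=\Gamma_\theta$. The models thus agree on the blocks.

Let $U\subseteq T$ with $1\le|U|\le2$, and set $H_{\theta,U}=\operatorname{Cov}_\theta(Z_U,X)$. Exponential tilting gives
$$\mathbb E\Bigl[e^{\xi\cdot X}\prod_{i\in U}V_i\Bigr]=\sum_\theta\pi_\theta\,e^{Q_\theta(\xi)}\,\Phi_{|U|}\bigl(c_{\theta,U}-H_{\theta,U}\,\xi;\ \Sigma_{\theta,U}\bigr), \tag{S3}$$
where $Q_\theta$ is the cumulant generating function of $\Gamma_\theta$. The left side is the same under both models. On almost every line $\xi=se$, the polynomials $Q_\theta(se)$ are distinct. Lemma S2 then shows that the two versions of (S3) agree state by state for all large $s$.

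For $U=\{i\}$, this gives $c'_{\theta,i}=c_{\theta,i}$ and $H'_{\theta,i}=H_{\theta,i}$. The correlations between $i$ and the blocks therefore agree. For $U=\{i,j\}$, the first two arguments of $\Phi_2$ now coincide, and strict monotonicity gives $\Sigma'_{\theta,ij}=\Sigma_{\theta,ij}$. ∎

The next lemma allows perturbations that break the symmetry. This is what permits the passage to rosters that are only nearly exchangeable.

**Lemma S4 (Local stability).** *Let $M$ be a proper replicated model with $T=\emptyset$. For some $r$, the map from all $K$-state models on $S=J_1\cup\dots\cup J_r$ to their vote distributions has injective derivative at $M$. Consequently there is $C_M$ such that $d_S(M_1,M_2)\le C_M\mathrm{TV}_S(M_1,M_2)$ for all models $M_1,M_2$ on $S$ in a neighborhood of $M$.*

*Proof.* **Reduction.** Let $\mathcal V$ be the space of directions $(\dot\pi,\dot c,\dot\Sigma)$ on the infinite roster that are invariant under permutations of $J_3,J_4,\dots$. It is finite-dimensional. Let $\mathcal N_r\subseteq\mathcal V$ consist of the directions that leave the vote distribution of the first $r$ blocks unchanged to first order. We show below that $\bigcap_r\mathcal N_r=0$. These subspaces decrease, so $\mathcal N_r=0$ for some $r\ge4$.

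Suppose that the derivative on $r$ blocks had a nonzero kernel vector. The kernel is invariant under block permutations. We may therefore assume that the vector has a nonzero coordinate among the priors or within $J_1\cup J_2$. Averaging over permutations of $J_3,\dots,J_r$ preserves that coordinate. The average extends to a nonzero member of $\mathcal N_r$, a contradiction.

**Separating the states.** Fix a direction in $\bigcap_r\mathcal N_r$. For a polynomial $P$, put $h=P\circ\Psi$. Then $h(X)=\mathbb E[F\mid X]$ for a function $F$ of the votes in finitely many of $J_3,J_4,\dots$. To construct $F$, use a fresh block for each factor of each monomial. Each step below produces an identity
$$\sum_\theta\int\omega\,D_\theta h\;d\Gamma_\theta=0\qquad\text{for all }h=P\circ\Psi. \tag{S4}$$
Here $D_\theta$ has constant coefficients and order at most two. The weight $\omega$ is smooth and positive on $\Omega$, bounded on the support of each $\Gamma_\theta$, and the same for all states. In each case the operator $g\mapsto\omega D_\theta(g/\omega)$ has polynomial coefficients.

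Every term of (S4) then vanishes separately. Indeed, polynomials are $C^2$-dense among smooth functions on the unit cube, and the first two derivatives of $\Psi$ are bounded on the support of each $\Gamma_\theta$. So (S4) holds for all $h\in C_c^\infty(\Omega)$. The supports are closed sets contained in $\Omega$, so substituting $h=g/\omega$ allows Lemma S1 to be applied. A cutoff argument returns from $C_c^\infty(\Omega)$ to $h=P\circ\Psi$.

**Step 1: priors and later blocks.** On $J_3,J_4,\dots$ the perturbed models remain block-symmetric. Their rescaled scores $(c_a-Z_{J_s,a})/\sigma_a$ have a mean $\mu$, a between-block covariance $\Lambda$, and a within-block covariance $\Lambda+R$. All three depend smoothly on the parameters. By the heat equation for Gaussian densities, the derivative of $\pi_\theta\mathbb E_\theta F$ is $\int D_\theta h\,d\Gamma_\theta$, where
$$D_\theta=\dot\pi_\theta+\pi_\theta\Bigl(\dot\mu_\theta\cdot\nabla_y+\tfrac12\sum_{a,b}\dot\Lambda_{\theta,ab}\,\partial_{y_a}\partial_{y_b}+\sum_{a<b}\dot R_{\theta,ab}\,\partial_{R_{ab}}\Bigr).$$
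This formula requires only that the total covariance of finitely many blocks be positive definite, so $\Lambda$ may be singular. We have (S4) with $\omega=1$. Taking $F=1$ gives $\dot\pi_\theta=0$. Taking $F$ to be one vote, and then a product of two, gives $\dot c_\theta=0$ and $\dot\Sigma_\theta=0$ on the later blocks.

**Step 2: one agent of $J_1\cup J_2$.** Let $i$ occupy position $a$ in its block. By Step 1 and (S1), the derivative of $\pi_\theta\mathbb E_\theta[V_iF]$ has the form
$$\int\varphi(y_a)\,(b_\theta+v_\theta\cdot\nabla_y)h\;d\Gamma_\theta$$
for a constant $b_\theta$ and a constant vector $v_\theta$. This gives (S4) with $\omega=\varphi(y_a)$, whose logarithmic derivative is a polynomial. Taking $F=1$ gives $\dot c_{\theta,i}=0$. Taking $F=V_j$ gives $\dot\Sigma_{\theta,ij}=0$ for $j$ in a later block.

**Step 3: two agents of $J_1\cup J_2$.** Let $i,j$ occupy positions $a,b$. The derivative of $\pi_\theta\mathbb E_\theta[V_iV_jF]$ is now
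$$\frac{\pi_\theta\,\dot\Sigma_{\theta,ij}}{\sigma_{\theta,a}\sigma_{\theta,b}}\int\omega h\;d\Gamma_\theta .$$
Here $\omega=\varphi(y_a)\varphi(y_b)$ if the agents lie in different blocks, and $\omega=\varphi_2(y_a,y_b;R_{ab})$ if they lie in the same block. This gives (S4) with operators of order zero, so $\dot\Sigma_{\theta,ij}=0$.

The direction is therefore zero. The last assertion holds because a smooth map with injective derivative is locally bi-Lipschitz. ∎

## S4. Heterogeneous rosters

Put $q_0=K(K-1)+2$. A *separating block* of $M$ is a set of at most $q_0$ agents on which every two states differ by at least $\delta$ in some approval probability or correlation. In an $(m,\delta)$-distinct model, the complement of any set of at most $m$ agents contains a separating block of size at most $K(K-1)$. To form it, take at most two agents for each pair of states.

Consider disjoint ordered sets $T,J_1,\dots,J_t$, each of size at most $q_0$. Call the blocks *$\epsilon$-homogeneous over $T$* in a model if they have equal size and, in every state, each of the following varies entrywise by at most $\epsilon$ as $s$ and $s'$ vary:

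- the parameters within $J_s$;
- the correlations between $T$ and $J_s$;
- the correlations between $J_s$ and $J_{s'}$, for $s<s'$.

Color pairs of blocks by their sizes and rounded parameters. Ramsey's theorem [25] shows that every sufficiently long sequence of blocks has an $\epsilon$-homogeneous subsequence of any prescribed length. The same holds for two models at once. The length required depends only on $K$, $\epsilon$, and the prescribed length.

**Lemma S5 (Replicated limits).** *For each $r$, let $M_r$ be a model on $T\cup J_1\cup\dots\cup J_r$ whose blocks are $1/r$-homogeneous over $T$. A subsequence converges, on every finite set of agents, to a replicated model.*

*Proof.* Pass to a subsequence on which the set sizes are constant and the parameters on $T\cup J_1\cup J_2$ converge. By homogeneity all parameters converge. In each state of the limit, $\operatorname{Cov}(Z_{J_s},Z_{J_{s'}})$ is one matrix $H$ for all $s<s'$. It remains to show that $H$ is symmetric.

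Let $\bar Z$ and $\bar Z'$ be the averages over two successive runs of $t$ blocks. Their cross-covariance is $H$, and each has covariance tending to $(H+H^{\mathsf T})/2$ as $t\to\infty$. Hence $\bar Z-\bar Z'\to0$ in $L^2$, which forces $H=(H+H^{\mathsf T})/2$. ∎

**Proposition S6 (Unstable sequences are short).** *There is $L=L(K,\delta)$ with the following property. Let $M$ be $\delta$-regular, and let $J_1,\dots,J_L$ be disjoint separating blocks. Then for some $s\le L$,*
$$\bar d_{J_s}(M,M')\le L\,\mathrm{TV}_{J_1\cup\dots\cup J_s}(M,M')\quad\text{for every $K$-state model }M'. \tag{S5}$$

*Proof.* Suppose that this fails for every $L$. Given $r$, take a counterexample $M_r$ with $L\ge r$ large enough for the following two applications of Ramsey's theorem.

First choose a long subsequence of blocks that is $1/r$-homogeneous over $\emptyset$ in $M_r$. Call its last block $T$, and let $M'_r$ violate (S5) at $T$. Next choose $r$ of the earlier blocks in this subsequence that are $1/r$-homogeneous over $T$ in $M'_r$. Rename them $J_1,\dots,J_r$. Deleting agents cannot increase total variation, so
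$$r\,\mathrm{TV}_{T\cup J_1\cup\dots\cup J_r}(M_r,M'_r)<\bar d_T(M_r,M'_r)\le2. \tag{S6}$$

By Lemma S5, along a subsequence $M_r$ and $M'_r$ converge to replicated models $M_*$ and $M'_*$. Regularity and separation are closed conditions, so $M_*$ is proper. By (S6) and continuity, the limits have the same vote distribution. Lemma S3 gives $M'_*=M_*$ after a relabeling, which we also apply to every $M'_r$.

The block $T$ belonged to the first homogeneous subsequence, and the limiting cross-covariance is symmetric. Thus $M_*$ is invariant under permutations of all of $T,J_1,J_2,\dots$, and Lemma S4 applies with $T$ as one of its blocks. It provides a fixed finite set $S\supseteq T$ and a neighborhood of $M_*$ on $S$ in which $d_S\le C_*\mathrm{TV}_S$. For large $r$, both $M_r$ and $M'_r$ lie in this neighborhood. This contradicts (S6) once $r\ge C_*$. ∎

**Theorem S7 (Stable calibration outside a bounded panel).** *Put $m=q_0L$ and $C=4L/\delta$. Every $\delta$-regular, $(m,\delta)$-distinct model $M$ has a set $A$ of at most $m$ agents such that every $K$-state model $M'$ satisfies (1) after one relabeling.*

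*Proof.* Choose disjoint separating blocks $J_1,J_2,\dots$ one at a time, each violating (S5), until no further choice is possible. By Proposition S6, fewer than $L$ are chosen. Let $A_0$ be their union. Choose a separating block $O$ outside $A_0$ with $|O|\le K(K-1)$, and put $A=A_0\cup O$. Then $|A|\le m$.

Let $T$ be disjoint from $A$ with $|T|\le2$. The set $O\cup T$ is a separating block disjoint from $A_0$. Since the selection has stopped,
$$\bar d_{O\cup T}(M,M')\le L\,\mathrm{TV}_{A\cup T}(M,M')\qquad\text{for every }M'. \tag{S7}$$

It remains to make the relabeling independent of $T$. Use one that minimizes $d_O$. The states of $M$ are $\delta$ apart on $O$, so at most one relabeling has $d_O<\delta/2$. If the right side of (S7) is below $\delta/2$, our relabeling is therefore the one that attains $\bar d_{O\cup T}$. Otherwise $d_T\le2\le C\,\mathrm{TV}_{A\cup T}$. ∎

**Theorem S8 (Recovery of every agent).** *For each $\varepsilon>0$ there is $m_\varepsilon=m_\varepsilon(K,\delta)$ with the following property. Let $M$ be $\delta$-regular and $(m_\varepsilon,\delta)$-distinct. Suppose that a $K$-state model $M'$ has $\mathrm{TV}_S(M,M')\le1/m_\varepsilon$ whenever $|S|\le m_\varepsilon$. Then, after one relabeling, every parameter of $M'$ is within $\varepsilon$ of that of $M$.*

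*Proof.* Assume $\varepsilon<\delta/2$. We claim that there is $r$ such that
$$\mathrm{TV}_{T\cup J_1\cup\dots\cup J_r}(M,M')\le1/r\quad\Longrightarrow\quad\bar d_T(M,M')\le\varepsilon$$
for every $\delta$-regular $M$, all disjoint separating blocks $J_s$, and every set $T$ of at most $q_0$ other agents. Otherwise Ramsey's theorem, applied to both models, and Lemma S5 would give two replicated limits with the same vote distribution. The first would be proper, and they would have $\bar d_T\ge\varepsilon$. This contradicts Lemma S3.

Take $m_\varepsilon=q_0(r+3)$. There are disjoint separating blocks $O,J_1,\dots,J_{r+2}$, each of size at most $K(K-1)$. Any pair $\{i,j\}$ avoids at least $r$ of the $J_s$, so the claim applies to $T=O\cup\{i,j\}$. The relabeling is determined by $O$, because $\varepsilon<\delta/2$. ∎

Letting $\varepsilon\to0$ gives the statement about infinite rosters in Result 3.

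## S5. Estimation and committee design

**Theorem S9 (Label-free estimation).** *Fix $K$ and $\delta$, and let $M$ satisfy the hypotheses of Theorem S7 on $n$ agents. Observe $N$ independent vote vectors, of which at most $\eta N$ are then altered. Given $\eta$ and $\alpha\in(0,\frac12]$, an estimator running in time polynomial in $n$ and $N$ returns a set $\hat A$ of at most $m$ agents, together with estimates of the priors and of all parameters outside $\hat A$. With probability at least $1-\alpha$, all errors are at most $\varepsilon_N$ in (2), after one relabeling.*

*Proof.* The constants $C_0,C_1,C_2$ depend only on $K$ and $\delta$. Put $\tau=C_0\sqrt{\log(n/\alpha)/N}+\eta$. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\alpha$: on every set $S$ of at most $m+2$ agents, the empirical and true vote distributions are within $\tau$ in total variation. Work on this event. We may assume that $\tau$ is small in terms of $K$ and $\delta$, since otherwise the bound is trivial.

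For each such $S$, take a $\tau$-net of the $\delta$-regular models on $S$ in the metric $d_S$. The vote distribution is Lipschitz on this compact convex set, say with constant $C_1$. Compute each net point's distance from the empirical distribution to accuracy $\tau$, and *keep* the point if the computed value is at most $(C_1+2)\tau$. Some kept model is within $\tau$ of $M$ in $d_S$. Every kept model is within $C_2\tau$ of $M$ in $\mathrm{TV}_S$, where $C_2=C_1+4$.

Consider sets $O\subseteq A$ with $|A|\le m$. Call $(A,O)$ *admissible* if, for every $T$ outside $A$ with $|T|\le2$, the kept models on $A\cup T$

- are pairwise within $2LC_2\tau$ in $\bar d_{O\cup T}$, and
- have states at least $\delta/2$ apart on $O$.

By (S7), the pair constructed in Theorem S7 is admissible. Find any admissible pair by enumeration, and set $\hat A=A$.

For each $T$, select one kept model on $A\cup T$. Up to relabeling, it is within $(2LC_2+1)\tau$ of $M$ on $O\cup T$. Relabel it to be closest on $O$ to the model selected for $T=\emptyset$. Separation on $O$ makes all these labelings consistent. Read the estimates from the selected models.

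There are $n^{O(1)}$ sets, and each net has $\tau^{-O(1)}\le N^{O(1)}$ points. The vote probabilities are integrals of bounded dimension, which quadrature computes to the required accuracy in polynomial time. ∎

In screening, the loss of a rule is $\Pr(\text{reject}\mid G)+\kappa\Pr(\text{accept}\mid B)$, as in [1].

**Corollary S10 (Label-free design).** *In Theorem S9, let $K=2$ and $p_{G,i}\ge p_{B,i}+\delta$ for all $i$. Consider any class of decision rules that each use at most $\ell$ agents outside $\hat A$, such as all $k$-of-$\ell$ rules. With probability at least $1-\alpha$, plug-in selection has loss within $C''(1+\kappa)\ell\varepsilon_N$ of the minimum over the class, where $C''=C''(\delta)$.*

*Proof.* If $\ell\varepsilon_N\ge\delta/2$, any rule satisfies the bound. Otherwise the estimated approval probabilities show which state is $G$, and every estimated correlation submatrix of size at most $\ell$ is at least $(\delta/2)I$. The Kullback–Leibler divergence between the true and estimated distributions of $c-Z$ on a committee is then at most a constant times
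$$\|c-\hat c\|_2^2+\|\Sigma-\hat\Sigma\|_F^2=O(\ell^2\varepsilon_N^2).$$
By Pinsker's inequality, every acceptance probability is estimated to within $O(\ell\varepsilon_N)$. The excess loss is at most twice the largest error in estimated loss. ∎

**Proposition S11 (Lower bounds).** *Let $K=2$ and $\delta\le0.1$.*

*(a) Fix $m$. For large $n$ and $N\ge\log n$, the minimax error over $\delta$-regular, $(m,\delta)$-distinct models is at least a constant times $\sqrt{\log n/N}$. This holds even if labels are observed and any $m$ agents may be disregarded.*

*(b) For every $n\ge2$ and $N\ge1$, there are two $\delta$-regular models with $p_{G,i}\ge p_{B,i}+\delta$ for all $i$ that have the following property. Under one of them, any given label-free estimator misses a specified agent's approval probability by a constant times $N^{-1/4}$, with probability at least $1/4$. The constant does not depend on $n$.*

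*Proof.* (a) Take equal priors and independent agents with $p_B=1/4$ and $p_G=3/4$. Raise $p_G$ by $t\le1/8$ on one of $\lfloor n/(m+1)\rfloor$ disjoint groups of $m+1$ agents. Any two of these models differ on $2m+2$ agents. An estimate with errors below $t/2$ outside $m$ agents therefore identifies the group. The pairwise divergences of the labeled samples are $O((m+1)Nt^2)$, and Fano's inequality gives the claim.

(b) Take equal priors. The teacher's score $U_0$ is $\mathcal N(1,1)$ in state $G$ and $\mathcal N(-1,1)$ in state $B$. Student $j$ has score $U_j=U_0+W+\varepsilon_j$, with independent standard normal $W$ and $\varepsilon_j$. Each agent approves when its score is nonnegative. With $b=\sum_{j\ge1}a_j/\sqrt3$, in either state
$$\operatorname{Var}\Bigl(a_0U_0+\sum_{j\ge1}a_jU_j/\sqrt3\Bigr)=(a_0+b)^2+b^2+\tfrac13\sum_{j\ge1}a_j^2\ge\tfrac13\|a\|^2 .$$
Thus $\Sigma_\theta\succeq I/3$. In the second model, move the teacher's cutoff to $-t$ in state $G$ and to $t$ in state $B$, where $0<t\le1/4$. Both models satisfy the stated conditions, and the teacher's $p_G$ changes by an amount of order $t$.

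The students' votes are a state-independent randomization of $U_0+W$. It therefore suffices to compare the two distributions of $(U_0+W,V_0)$. The density at $(z,1)$ changes by
$$\frac12\int_0^t\varphi(u+1)\bigl[\varphi(z+u)-\varphi(z-u)\bigr]\,du=O\bigl(t^2\varphi(z)e^{|z|}\bigr),$$
and the density at $(z,0)$ changes by the opposite amount. Both original densities are at least a constant times $\varphi(z)e^{-|z|}$. The $\chi^2$ divergence per item is thus $O(t^4)$. Take $t$ to be a small multiple of $N^{-1/4}$ and apply Le Cam's two-point bound. ∎

In (b) the total variation distance is $O(t^2)$, so (1) fails for the teacher. The teacher must belong to every reference panel.

## S6. Factor models

In an $f$-factor model, agents vote independently given the state and $W\sim\mathcal N(0,I_f)$. Agent $i$ approves with probability $\Phi(\alpha_{\theta,i}+\beta_{\theta,i}\cdot W)$. Each agent now has a fixed number of parameters, which lets us replace approximate copies by exact ones.

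We use the Pfaffian closure of the real field. It is an o-minimal structure containing all semialgebraic sets and the exponential function. A smooth function on a connected definable open set is definable in it whenever its gradient is [28]. It also has analytic cell decomposition [29]. In particular, the members of a definable family of sets split into boundedly many connected analytic manifolds, drawn from finitely many definable families.

Gaussian orthant probabilities with positive definite covariance are definable. Indeed, their derivatives are built from Gaussian densities and lower-dimensional orthant probabilities, so induction on the dimension applies.

**Lemma S12 (Finiteness of zero sets).**

*(a) Any sequence of definable analytic functions on a Euclidean space has the same common zero set as finitely many of them.*

*(b) For a definable analytic function $F(z,y)$ on a product of Euclidean spaces, there is $L_F$ with the following property. Every family of points $z_j$ has a subfamily of at most $L_F$ points for which the functions $F(z_j,\cdot)$ have the same common zero set.*

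*Proof.* We prove (a) on every connected definable analytic manifold $\mathcal M$, by induction on its dimension. Either all the functions vanish on $\mathcal M$, or one of them has a zero set of lower dimension, by the identity theorem. That zero set is a finite union of connected definable analytic manifolds, to which the induction hypothesis applies.

For (b), put $\mathcal Z(z)=\{y:F(z,y)=0\}$. Let $\mathcal M$ range over a definable family of connected analytic manifolds. We claim that the number of strict decreases in any chain
$$\mathcal M\ \supseteq\ \mathcal M\cap\mathcal Z(z_1)\ \supseteq\ \mathcal M\cap\mathcal Z(z_1)\cap\mathcal Z(z_2)\ \supseteq\ \cdots$$
is bounded in terms of $F$ and the family. Induct on the largest dimension in the family. The first strict decrease produces a set $\mathcal M\cap\mathcal Z(z)$ of lower dimension. Such sets form a definable family, so they split into boundedly many manifolds from finitely many definable families of lower dimension. Each later decrease is a decrease within one of these manifolds. This proves the claim.

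Now let $\mathcal M$ be the whole space, and select points $z_j$ for as long as the common zero set shrinks. ∎

**Theorem S13 (Complete identification of factor models).** *For all $K$ and $f$ there is $m(K,f)$ with the following property. Let $M$ be an $f$-factor model with positive priors. Suppose that, after any set of at most $m(K,f)$ agents is deleted, every two states still differ in some approval probability or correlation. Then every $K$-state $f$-factor model $M'$ with the same vote distribution equals $M$ after relabeling.*

*Proof.* Let $z_i$ list the intercepts and loadings of agent $i$ in all states of both models. Define
$$F_t(z_1,\dots,z_t;\pi,\pi')=\sum_\theta\pi_\theta\,\mathbb E\prod_{j\le t}\Phi(\alpha_{\theta,j}+\beta_{\theta,j}\cdot W)-\sum_\theta\pi'_\theta\,\mathbb E\prod_{j\le t}\Phi(\alpha'_{\theta,j}+\beta'_{\theta,j}\cdot W).$$
This function is analytic, definable, and symmetric in the $z_j$. Equality of the vote distributions says that it vanishes on every list of *distinct* agents. We show that repetitions can be allowed.

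**Bounded lists suffice.** For sets $T$ and $O$ with $|T|\le2$ and $|O|\le K(K-1)$, consider the equations
$$F_{|U|+t}(z_U,z_{j_1},\dots,z_{j_t};\pi,\pi')=0\qquad(U\subseteq T,\ t\ge0,\ j_1,\dots,j_t\in O), \tag{S8}$$
where the $j$'s may repeat. Regard $\pi,\pi',z_T,z_O$ as independent variables. Their number is bounded. By Lemma S12a, there is $r=r(K,f)$ such that the equations with $t\le r$ imply all the others.

**Spanning sets.** Say that a subset $S$ of a set $S'$ of agents *spans* $S'$ if the following holds for every $t\le r+2$ and every value $y$ of the remaining arguments:
$$F_t(z_j,y)=0\ \text{ for all }j\in S\quad\Longrightarrow\quad F_t(z_j,y)=0\ \text{ for all }j\in S'.$$
By Lemma S12b, every set has a spanning subset of size at most some $L'=L'(K,f)$. Choose disjoint sets $S_1,\dots,S_{r+2}$ of at most this size in succession, each spanning all agents not in the earlier sets. Put $m(K,f)=(r+2)L'$. By hypothesis, there is a set $O$ of at most $K(K-1)$ agents outside their union on which the states of $M$ are pairwise different.

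**Copying $O$.** Let $T$ be any set of at most two agents. At least $r$ of the spanning sets avoid $T$; renumber them $S_1,\dots,S_r$. Fix $U\subseteq T$ and $t\le r$. The expression in (S8) vanishes for $(j_1,\dots,j_t)\in S_1\times\dots\times S_t$, because all the agents involved are distinct. The spanning property lets us replace $S_1$ by $O$, then $S_2$ by $O$, and so on. Thus (S8) holds for $t\le r$, and hence for all $t$.

In each model, form a new roster from $T$ and infinitely many copies of $O$. Give the copies the original intercepts and loadings and fresh private noise. The two new models are replicated, and the one built from $M$ is proper. By (S8), they have the same vote distribution. Lemma S3 shows that, after a relabeling, $M$ and $M'$ agree in their priors, on $O$, and on $T$. The relabeling is determined by $O$, and $T$ was arbitrary. ∎

Some redundancy is necessary. If two states differ only in one agent who votes independently of the rest, the priors are not identified.

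## S7. Extended related work

**Correlated AI judges.** The state-dependent Gaussian-copula model, its exchangeable limit, and threshold selection from labeled items are taken from Li and Hai [1]. Turkmen et al. [17] use a Gaussian copula for ensemble selection, and Kohli [16] measures the redundancy of judge panels. Balasubramanian et al. [15] fit class-dependent Ising models by expectation–maximization and prove that ignoring dependence can leave a lasting excess risk. Wang et al. [14] show that votes cannot identify accuracy under unrestricted dependence. Our results assume the copula family but place no pattern on its correlations.

**Calibration without labels.** Identification under conditional independence follows from tensor uniqueness [4, 5], and spectral methods give finite-sample rates [6]. The dependent extensions in [7, 8] rely on conditional independence relations that remain. Probit latent class models appear in [9–11] and are compared by simulation in [12]. We know of no earlier guarantee for them that is uniform over full correlation matrices and roster sizes. Theorem S13 is a counterpart, for correlated factor models, of the classical three-agent theorem.

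**Mixture identifiability.** Lemma S1 is a form of the identifiability of Gaussian mixtures [19] and their derivatives. Combining global with first-order identifiability to obtain an inverse bound follows Chen [20]. Wei and Nguyen [21] prove such bounds for finite mixtures of sufficiently long i.i.d. sequences, which is the closest precedent for Lemma S4. Here votes remain dependent within each component, and the perturbations need not be exchangeable. Belkin and Sinha [22] use a Noetherian argument to reduce mixture identification to finitely many moments, as the first step of Theorem S13 does.

**Mathematical tools.** The independence of iterated integrals goes back to K.-T. Chen, and the proof of Lemma S2 follows the argument of [23]. Extracting a limit by Ramsey's theorem is the spreading-model construction of Brunel and Sucheston [26]. The symmetry in Lemma S5 is the Gaussian case of Ryll-Nardzewski's theorem [27]. Lemma S12 is a version of the topological Noetherianity studied by Tougeron [30].

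## References

1. H. Li, M. Hai. State-dependent error correlations shape voting thresholds in committees of AI agents. arXiv:2607.23931 (2026).
2. R. K. Sah, J. E. Stiglitz. Committees, hierarchies and polyarchies. *Econ. J.* 98 (1988).
3. A. P. Dawid, A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Stat.* 28 (1979).
4. J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18 (1977).
5. E. S. Allman, C. Matias, J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37 (2009).
6. Y. Zhang, X. Chen, D. Zhou, M. I. Jordan. Spectral methods meet EM. *J. Mach. Learn. Res.* 17 (2016).
7. A. Jaffe, E. Fetaya, B. Nadler, T. Jiang, Y. Kluger. Unsupervised ensemble learning with dependent classifiers. *AISTATS* (2016).
8. A. Ratner et al. Training complex models with multi-task weak supervision. *AAAI* (2019).
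9. Y. Qu, M. Tan, M. H. Kutner. Random effects models in latent class analysis for evaluating accuracy of diagnostic tests. *Biometrics* 52 (1996).
10. J. S. Uebersax. Probit latent class analysis with dichotomous or ordered category measures. *Appl. Psychol. Meas.* 23 (1999).
11. H. Xu, B. A. Craig. A probit latent class model with general correlation structures for evaluating accuracy of diagnostic tests. *Biometrics* 65 (2009).
12. E. Cerullo et al. Latent class multivariate probit and latent trait models for evaluating test accuracy without a gold standard. arXiv:2509.18489 (2025).
13. P. S. Albert, L. E. Dodd. A cautionary note on the robustness of latent class models for estimating diagnostic error without a gold standard. *Biometrics* 60 (2004).
14. Z. Wang, L. He, W. Hui, H. Liu, Y. Luo. When majority vote hurts. arXiv:2612.11523 (2026).
15. K. Balasubramanian, A. Podkopaev, S. P. Kasiviswanathan. Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336 (2026).
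16. G. Kohli. Nine judges, two effective votes. arXiv:2605.29800 (2026).
17. Y. Turkmen, B. Buyukates, M. Bastopcu. Don't always pick the highest-performing model. arXiv:2602.08003 (2026).
18. R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41 (1954).
19. S. J. Yakowitz, J. D. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.* 39 (1968).
20. J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23 (1995).
21. Y. Wei, X. Nguyen. Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Ann. Statist.* 50 (2022).
22. M. Belkin, K. Sinha. Polynomial learning of distribution families. *FOCS* (2010).
23. M. Deneufchâtel, G. H. E. Duchamp, V. Hoang Ngoc Minh, A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. *Algebraic Informatics* (2011).
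24. M. Rosenlicht. Integration in finite terms. *Amer. Math. Monthly* 79 (1972).
25. F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30 (1930).
26. A. Brunel, L. Sucheston. On B-convex Banach spaces. *Math. Systems Theory* 7 (1974).
27. C. Ryll-Nardzewski. On stationary sequences of random variables and the de Finetti's equivalence. *Colloq. Math.* 4 (1957).
28. P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508 (1999).
29. J.-M. Lion, P. Speissegger. Analytic stratification in the Pfaffian closure of an o-minimal structure. *Duke Math. J.* 103 (2000).
30. J.-C. Tougeron. Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii. *Ann. Inst. Fourier* 41 (1991).
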